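\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title[Optimal Arrhenius bounds for the Metropolis algorithm]{Optimal Arrhenius bounds for the multidimensional Metropolis algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Metropolis chain on a grid of mesh $1/N$ whose target is proportional to $e^{-Ag}$, where $1\le A\le N$ and $g$ is a function of $n\ge2$ variables. We assume nothing about the critical points or the level sets of $g$. If $g$ is periodic with four bounded derivatives and $m$ is its critical depth, we prove that the relaxation time lies between constant multiples of $N^2A^{-(n+1)/2}e^{Am}$ and $N^2A^{(n-1)/2}e^{Am}$. Both bounds are attained, and both fail with fewer than four derivatives. We find the optimal powers of $A$ for every H\"older exponent $s\ge1$, on the torus and on the cube. The case $m=0$ is the multidimensional counterpart of the Diaconis--Saloff-Coste bound for targets with one local maximum. For diffusions on closed manifolds, the result is the optimal form of the Holley--Kusuoka--Stroock estimate.
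\end{abstract}

\maketitle

\section{Introduction}

In \cite[Proposition 6.3]{What}, Diaconis and Saloff-Coste showed that the nearest neighbor Metropolis chain on $\{1,\dots,N\}$ has spectral gap at least $1/2N^2$ whenever its target has only one local maximum. Saloff-Coste and Uluatam \cite{SU} studied chains of this kind which approximate a density on a cube of fixed dimension. They obtained sharp estimates for several families of targets, with paths and weights tailored to each family. In \cite[Section 3.3]{SU}, they point out that they know of no version of the one-dimensional theorem in higher dimension, and they treat a class of targets with nearly convex level sets.

This article gives such a version, with the best possible exponent. It is a special case of a two-sided estimate that holds for every smooth target, whatever the number and shape of its peaks.

\subsection{Set-up}
Fix $n\ge2$ and let $X$ be the cube $[0,1]^n$ or the torus $\TT^n=\RR^n/\mathbb Z^n$. Given $s\ge1$, write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. Let $\|g\|_s$ be the largest of the sup norms of $g,Dg,\dots,D^kg$ and the $\alpha$-H\"older constant of $D^kg$. Thus $s=1$ is the Lipschitz class and $s=4$ is $C^{3,1}$.

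The target density is proportional to $f=e^{-Ag}$, where $\|g\|_s\le1$ and $A\ge1$. For $N\ge3$ and $\mathbf k\in\{1,\dots,N\}^n$, let $F(\mathbf k)$ be the value of $f$ at the point with coordinates $(k_i-1/2)/N$. The Metropolis chain moves from $\mathbf k$ to a neighbor $\mathbf l$ with probability
$$M(\mathbf k,\mathbf l)=\frac1{2n}\min\{1,F(\mathbf l)/F(\mathbf k)\},$$
and otherwise stays at $\mathbf k$. On the torus, neighbors are taken modulo $N$. The reversible measure $\pi$ is proportional to $F$, and $\lambda$ denotes the spectral gap. As in \cite{SU}, we take $N\ge A$, so that the grid resolves $f$.

Let $H_g(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $g$ along the path. If $o$ is a global minimum of $g$, the \emph{critical depth} is
$$m(g)=\sup_x\{H_g(x,o)-g(x)\}=\sup_{x,y}\{H_g(x,y)-g(x)-g(y)+\min g\}.$$
Every component of $\{g<t\}$ contains a local minimum of $g$. Hence $m(g)=0$ when $f$ has only one local maximum.

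The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $X$ and $s$, as do the constants implied by $\asymp$.

\subsection{The main result}
Put $\kappa=\max\{1/2,2/s\}$ and define $p,q$ by
\begin{equation}\label{pq}
\begin{array}{lll}
p=(n-1)\kappa, & q=\kappa+n/\min\{s,2\} &\mbox{ on the torus},\\[2pt]
p=(n-1)\max\{1,2/s\}, & q=\kappa+n &\mbox{ on the cube}.
\end{array}
\end{equation}

\begin{thm}\label{main}
For every $g$ with $\|g\|_s\le1$ and all $N\ge A\ge1$,
\begin{equation}\label{eq-main}
c\,A^{-p}e^{-Am(g)}\le N^2\lambda\le C\,A^{q}e^{-Am(g)}.
\end{equation}
Neither $p$ nor $q$ can be lowered, for any $n\ge2$ and $s\ge1$. More precisely, if $s\ge4$, each bound is attained up to a constant factor, for all large $A$, by a fixed $C^\infty$ function $g$. If $s<4$, each is attained up to a power of $\log A$ by functions $g$ which may depend on $A$. The examples for the lower-bound have $m(g)=0$.
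\end{thm}

For instance, suppose that $g$ is smooth, that $f$ has one local maximum, and that $N\asymp A$. Then
$$\lambda\ge cN^{-(n+3)/2}\ \mbox{ on the torus},\qquad \lambda\ge cN^{-(n+1)}\ \mbox{ on the cube}.$$
For $n=1$, both expressions reduce to the order $N^{-2}$ of \cite{What}.

The proof goes through a statement about diffusions. For a function $V$ on $X$, set
$$\EE_V(u)=\int_X|\nabla u|^2e^{-V},\quad \Var_V(u)=\inf_{\xi\in\RR}\int_X|u-\xi|^2e^{-V},\quad P(V)=\sup_u\frac{\Var_V(u)}{\EE_V(u)},$$
where $u$ runs over non-constant Lipschitz (equivalently, smooth) functions. Thus $1/P(V)$ is the spectral gap of $\Delta-\nabla V\cdot\nabla$.

\begin{thm}\label{cont}
Let $X$ be the cube or a connected closed Riemannian manifold of dimension $n\ge2$. In the second case, take $p,q$ as on the torus and define $\|\cdot\|_s$ with a fixed finite atlas. For $\|g\|_s\le1$ and $A\ge1$,
$$c\,A^{-q}e^{Am(g)}\le P(Ag)\le C\,A^{p}e^{Am(g)}.$$
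In particular, on a closed manifold and for $\|g\|_4\le1$,
$$c\,A^{-(n+1)/2}e^{Am(g)}\le P(Ag)\le C\,A^{(n-1)/2}e^{Am(g)}.$$
\end{thm}

\subsection{Earlier work and method}
The role of $m(g)$ is classical. See Holley and Stroock \cite{HS} for a fixed finite state space. For an arbitrary smooth potential on a closed manifold, Holley, Kusuoka and Stroock \cite{HKS} proved that $P(Ag)e^{-Am(g)}$ lies between two powers of $A$, the upper one being $A^{5n-2}$. Exact prefactors are known for Morse functions \cite{BGK,HKN,MS}, and there are related sharp results for degenerate critical points of prescribed local form \cite{BG,AJV,Del}. For exponential rates without a Morse hypothesis, see also \cite{LNV}. To our knowledge, the optimal powers in the estimate of \cite{HKS} had not been determined.

Our main tool is a covering of the sublevel set of a $C^{3,1}$ function by ellipsoids (Theorem \ref{cover}). Its stopping rule and its induction on the dimension come from the decomposition of non-negative functions by Fefferman and Phong \cite{FP}. For a non-negative function, third derivatives are controlled by those of even order. Our functions change sign, so points where the cubic term dominates do occur. They require a new, anisotropic step (Lemma \ref{cubic}).

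The covering yields both halves of \eqref{eq-main} on the torus. For the lower-bound we use a path argument in the spirit of \cite{DS,SU}, in which the object that travels is an ellipsoid of changing shape. These paths are shortened by Yomdin's method of local polynomial approximation \cite{YC}.

\section{Two reductions}

\subsection{From the grid to the continuum}
The following standard comparison shows that Theorem \ref{cont} implies \eqref{eq-main}.

\begin{lem}\label{grid}
For $\|g\|_s\le 1$ and $N\ge A$, we have $1/\lambda\asymp N^2P(Ag)$.
\end{lem}

\begin{proof}
Let $Q_{\mathbf k}$ be the cell of side $1/N$ indexed by $\mathbf k$. On this cell and those touching it, $f\asymp F(\mathbf k)$. For a smooth $u$, let $u_{\mathbf k}$ be its Lebesgue mean on $Q_{\mathbf k}$. The Poincar\'e inequality on one cell and on two adjacent cells gives
$$\sum_{\mathbf k}\int_{Q_{\mathbf k}}|u-u_{\mathbf k}|^2f+N^{-n}\sum_{\mathbf k\sim\mathbf l}|u_{\mathbf k}-u_{\mathbf l}|^2F(\mathbf k)\le CN^{-2}\EE_{Ag}(u).$$
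Thus $N^2P(Ag)\le C(1+1/\lambda)\le C/\lambda$, because $\lambda\le2$.

Conversely, extend a function on the grid by a product partition of unity at scale $1/N$ whose $\mathbf k$-th element equals $1$ on the middle half of $Q_{\mathbf k}$. The Rayleigh quotient (energy over variance) of the extension is at most $CN^2$ times the discrete one.
\end{proof}

\subsection{Smoothing the target}\label{smooth}
If $\|V-V'\|_\infty\le C$, then $P(V)\asymp P(V')$ and $|m(V)-m(V')|\le4C$. On the cube, first extend $g$ to $\RR^n$ with $\|g\|_s\le C$. If $s\ge4$, set $V=Ag$. If $s<4$, let $V$ be the mollification of $Ag$ at scale $A^{-1/s}$ by a kernel whose moments of orders $1,2,3$ vanish. On a manifold, do this with a partition of unity. In all cases,
\begin{equation}\label{moll}
\|V-Ag\|_\infty\le C,\qquad \|V\|_4\le CA^{2\kappa},\qquad \|V\|_2\le CA^{\max\{1,2/s\}}.
\end{equation}
It suffices to estimate $P(V)$ in terms of $m(V)$.

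\section{Covering a sublevel set by ellipsoids}

In this section $n\ge0$ is arbitrary and $\BB$ is the closed unit ball of $\RR^n$. For a function $V$ on $2\BB$ we write $\|V\|=\|V\|_4$, using operator norms for the derivatives. The quantity
$$\sigma(V,z)=\max\Big\{-V(z),\ |\nabla V(z)|,\ \max_{|e|\le1}\big(-D^2V(z)(e,e)\big)\Big\}$$
is large when $V$ is very negative at $z$, or decreases quickly from $z$ in some direction. It is $\|V\|$-Lipschitz in $z$.

Let $B\ge1$ and $\|V\|\le B$. A \emph{chart} is a pair $(\Phi,a)$, where $\Phi(z)=x+Tz$ is an invertible affine map with $\Phi(2\BB)\subset2\BB$, and $a\ge1$ satisfies $\|V\circ\Phi\|\le a$. It \emph{covers} the ellipsoid $\Phi(\BB)$, and its \emph{cost} is $a^{n/2}/|\det T|$. For $K\ge1$, the chart is \emph{$K$-good} if
\begin{gather}
B\|T\|^4\le Ka,\label{G1}\\
1+\sigma(V\circ\Phi,z)\ge a/K\quad\mbox{for all $z\in\BB$ with $V(\Phi(z))\le0$}.\label{G2}
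\end{gather}
Since $\|T\|\le1$, we may always replace $a$ by $\min\{a,B\}$. This preserves goodness and does not raise the cost.

\begin{thm}\label{cover}
For each $n$ there is a constant $K_n$ such that, whenever $B\ge1$ and $\|V\|\le B$, the set $\BB\cap\{V\le0\}$ is covered by finitely many $K_n$-good charts of total cost at most $K_nB^{n/2}$.
\end{thm}

For $n=0$, one chart with $a=\max\{1,|V|\}$ suffices (the empty matrix has norm $0$ and determinant $1$). In the next three subsections, we let $n\ge1$ and assume the theorem in dimension $n-1$.

\subsection{Points with a large derivative of order at most two}

\begin{lem}\label{quadratic}
For $\epsilon\in(0,1]$ there is $K(\epsilon)\ge1$ such that, whenever $B\ge1$ and $\|V\|\le B$, the set
$$\Big\{z\in\BB:\ V(z)\le0,\ \max_{0\le j\le2}\|D^jV(z)\|\ge\epsilon B\Big\}$$
is covered by finitely many $K(\epsilon)$-good charts of total cost at most $K(\epsilon)B^{n/2}$.
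\end{lem}

\begin{proof}
Here constants depend on $n$ and $\epsilon$. Put $\rho=\epsilon/8$ and $\tau=\epsilon^2/64$. Cover the set by at most $C$ balls of radius $\tau$ centered in it, and consider one of them, with center $z_0$. If $\sigma(V,z_0)\ge2\tau B$, then $\sigma(V,\cdot)\ge\tau B$ on the ball, and the chart $z\mapsto z_0+\tau z$ with $a=B$ is good.

Otherwise, $D^2V(z_0)$ has an eigenvalue at least $\epsilon B$. Take orthonormal coordinates $(\xi,y)\in\RR^{n-1}\times\RR$ centered at $z_0$, with $y$ along a corresponding eigenvector. On the cylinder $\mathcal C=\{|\xi|\le2\tau,\ |y|\le2\rho\}$ we have
$$\epsilon B/2\le\partial_y^2V\le B,\qquad |\partial_yV(\xi,0)|\le4\tau B.$$
So $V(\xi,\cdot)$ has a unique minimum point $\varphi(\xi)$, and $|\varphi|\le\rho$. By the implicit function theorem, $\varphi$ has $C^{2,1}$ norm at most $C$. The function $W(\xi)=V(\xi,\varphi(\xi))$ satisfies $\nabla W(\xi)=\nabla_\xi V(\xi,\varphi(\xi))$, and therefore has $C^{3,1}$ norm at most $CB$. On $\mathcal C$,
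\begin{equation}\label{floor}
\frac{\epsilon B}4(y-\varphi)^2\le V-W\le\frac B2(y-\varphi)^2,\qquad|\partial_yV|\ge\frac{\epsilon B}2|y-\varphi|.
\end{equation}

Apply the theorem in dimension $n-1$ to $W(\tau\,\cdot)$. We get affine maps $\Psi_i$ from $\{|\zeta|\le2\}$ into $\{|\xi|\le2\tau\}$, with linear parts $T_i$, and numbers $1\le a_i\le CB$. The images of $\{|\zeta|\le1\}$ cover $\{|\xi|\le\tau,\ W\le0\}$. The functions $W_i=W\circ\Psi_i$ satisfy $\|W_i\|\le a_i$ and \eqref{G2}, and
\begin{equation}\label{lowdim}
B\|T_i\|^4\le Ca_i,\qquad\sum_i\frac{a_i^{(n-1)/2}}{|\det T_i|}\le CB^{(n-1)/2}.
\end{equation}

We now lift these charts. Fix $i$, put $h=(a_i/B)^{1/2}$, and let $L$ be the first order Taylor polynomial of $\varphi\circ\Psi_i$ at $0$. Set
$$\Lambda(\zeta,t)=(\Psi_i(\zeta),L(\zeta)+ht),\qquad\widetilde V=V\circ\Lambda,\qquad\psi=(\varphi\circ\Psi_i-L)/h.$$
The linear part of $\Lambda$ has norm at most $C(a_i/B)^{1/4}\le C$ and determinant $h\det T_i$. Also, $|\psi|+|\nabla\psi|\le C\|T_i\|^2/h\le C$. Let
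$$Y=\{(\zeta,t):\ |\zeta|\le1,\ |L(\zeta)+ht|\le\tau,\ \widetilde V(\zeta,t)\le0\}.$$
Since $W\le V$, the sets $\Lambda(Y)$, as $i$ varies, cover the part of our ball where $V\le0$. By \eqref{floor},
$$\widetilde V-W_i\asymp a_i(t-\psi)^2,$$
so $|t|\le C$ on $Y$.

Choose $c_1$ so that the balls of radius $2c_1$ centered in $Y$ lie in $\{|\zeta|\le2\}$ and are mapped into $\mathcal C$. On such a ball, $|\widetilde V|\le Ca_i$, and $D^3\widetilde V$ has Lipschitz constant at most $Ca_i$. The cubic Taylor polynomial of $\widetilde V$ is then bounded by $Ca_i$ on the ball. Consequently, $\widetilde V$ has $C^{3,1}$ norm at most $Ca_i$ there.

We claim that $1+\sigma(\widetilde V,w)\ge ca_i$ at each $w=(\zeta,t)\in Y$. Let $d=|t-\psi(\zeta)|$ and let $d_0\le c_1$ be a small constant. By \eqref{floor}, $|\partial_t\widetilde V(w)|\ge\epsilon a_id/2$, which settles the case $d\ge d_0$. If $d<d_0$, consider $w'=(\zeta,\psi(\zeta))$. At this point,
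$$\widetilde V=W_i,\qquad\nabla\widetilde V=(\nabla W_i,0),\qquad D^2\widetilde V(\bar e,\bar e)=D^2W_i(e,e),$$
where $\bar e=(e,\nabla\psi\cdot e)$. Hence $\sigma(\widetilde V,w')\ge c\,\sigma(W_i,\zeta)$. Since $W_i(\zeta)\le0$, property \eqref{G2} for $W_i$ gives
$$1+\sigma(\widetilde V,w)\ge ca_i/K_{n-1}-Ca_id_0,$$
and the claim follows.

The claim persists, with half the constant, on the balls of a small fixed radius $c_2\le c_1$ centered in $Y$. At most $C$ of these cover $Y$. The corresponding maps $z\mapsto\Lambda(w+c_2z)$, with $a=Ca_i$, are good charts. Each has cost at most
$$\frac{Ca_i^{n/2}}{h|\det T_i|}=CB^{1/2}\frac{a_i^{(n-1)/2}}{|\det T_i|}.$$
Summing with \eqref{lowdim} ends the proof.
\end{proof}

\subsection{Cubic points}
Let $\mathcal K$ be the set of functions $U$ on $2\BB$ such that
$$\|U\|\le1\quad\mbox{ and }\quad\max_{0\le j\le3}\|D^jU(z)\|\ge3^{-5}\ \mbox{ for all }z\in\BB.$$
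By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact in $C^3(2\BB)$. For functions in $\mathcal K$, the points missed by Lemma \ref{quadratic} can be enclosed at an arbitrarily small cost.

\begin{lem}\label{cubic}
For every $\eta>0$ there are $\epsilon,\alpha_0\in(0,1]$ with the following property. For each $U\in\mathcal K$ there are finitely many invertible affine maps $\Theta_k:2\BB\to2\BB$, with linear parts $R_k$, and numbers $\alpha_k\in[\alpha_0,1/6]$, such that
$$\|U\circ\Theta_k\|\le\alpha_k,\qquad\|R_k\|^4\le\alpha_k,\qquad\sum_k\frac{\alpha_k^{n/2}}{|\det R_k|}\le\eta,$$
and $\max_{0\le j\le2}\|D^jU\|\ge\epsilon$ on $\BB\setminus\bigcup_k\Theta_k(\BB)$.
\end{lem}

\begin{proof}
First fix $U$. Let $Z$ be the compact set of points of $\BB$ where $U$, $DU$ and $D^2U$ all vanish. For $z\in Z$, the linear map $v\mapsto D^3U(z)(v,\cdot,\cdot)$ has a rank $j\ge1$ and a kernel $\mathcal N_z$. Let $Z_j$ be the set of points of rank $j$. This linear map is the differential of $D^2U$ at $z$. So, near each of its points, $Z_j$ is contained in a $C^1$ submanifold of dimension $n-j$. In particular,
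\begin{equation}\label{null}
Z_j\mbox{ has Hausdorff measure zero in dimension }n-j/3.
\end{equation}

For $z\in Z_j$ and $0<\ell\le1/3$, let $R$ be multiplication by $\ell$ on $\mathcal N_z$ and by $\ell^{4/3}$ on $\mathcal N_z^\perp$. Put $\Theta(w)=z+Rw$ and $\alpha=5\ell^4\le 1/6$. Then
\begin{equation}\label{smallcost}
\|R\|^4\le\ell^4,\qquad \alpha^{n/2}/\det R=5^{n/2}\ell^{\,n-j/3}.
\end{equation}
The cubic term in the Taylor expansion of $U(z+v)$ depends only on the projection $v^\perp$ of $v$ on $\mathcal N_z^\perp$. The $i$-th derivative of the remainder is bounded by $|v|^{4-i}/(4-i)!$. It follows that $U\circ\Theta$ and its first three derivatives are bounded by $4\ell^4$ on $2\BB$. The Lipschitz constant of its third derivative is at most $\ell^4$.

If $z+v\in Z$, expanding $D^2U$ gives $\|D^3U(z)(v,\cdot,\cdot)\|\le|v|^2/2$, so that $|v^\perp|\le C_z|v|^2$. Hence there is $\ell(z)>0$ such that, for $\ell<\ell(z)$, the interior of $\Theta(\BB)$ contains all points of $Z$ within distance $\ell/2$ of $z$.

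Split each $Z_j$ into countably many sets on which $\ell(z)$ is bounded below, and apply \eqref{null} to each. This covers $Z$ by countably many balls, with centers $z\in Z$ and radii $\ell/2<\ell(z)/2$, for which the costs \eqref{smallcost} add up to at most $\eta$. The interiors of the corresponding ellipsoids cover $Z$, and we keep a finite subcover. On the rest of $\BB$ we have $\max_{j\le2}\|D^jU\|\ge2\epsilon_U$ for some $\epsilon_U>0$.

The same finite family works, with $\epsilon=\epsilon_U$, for every member of $\mathcal K$ close enough to $U$ in $C^3$. Indeed, there is room between $4\ell^4$ and $5\ell^4$, and the bound on the Lipschitz constant of the third derivative holds throughout $\mathcal K$. By compactness, finitely many families serve all of $\mathcal K$. This provides $\epsilon$ and $\alpha_0$.
\end{proof}

\subsection{Proof of Theorem \ref{cover}}
Set
$$r(x)=\max\Big\{B^{-1/4},\ \max_{0\le j\le3}\big(\|D^jV(x)\|/B\big)^{1/(4-j)}\Big\}\le1.$$
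With $t=\max\{r(x),|x-x'|\}$, Taylor's formula gives $\|D^jV(x')\|\le eBt^{4-j}$, and so $r(x')\le et$. Exchanging $x$ and $x'$ and using $e<3$, we find
\begin{equation}\label{slow}
r(x')\ge r(x)/3\quad\mbox{ if }|x-x'|\le r(x)/3.
\end{equation}
By Vitali's lemma, $\BB$ is covered by finitely many balls with centers $x_i\in\BB$ and radii $r_i/3$, where $r_i=r(x_i)$ and $\sum r_i^n\le C$. Put
$$\Phi_i(z)=x_i+r_iz/3,\qquad b_i=3Br_i^4,\qquad V_i=V\circ\Phi_i.$$
The pairs $(\Phi_i,b_i)$ are charts. They satisfy \eqref{G1} with $K=1$, and their total cost is at most $C_1B^{n/2}$, where $C_1\ge1$ depends only on $n$.

Apply Lemma \ref{cubic} with $\eta=1/(2C_1)$, and define
$$B_0=\max\{3^5,1/\alpha_0\},\qquad K=\max\{B_0,2C_1K(\epsilon)\}.$$
We prove the theorem with $K_n=K$ by induction on $\lfloor\log_2B\rfloor$. If $b_i\le B_0$, the chart $(\Phi_i,b_i)$ is $K$-good and we keep it. When $B<2$ this applies to every $i$, which starts the induction.

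If $b_i>B_0$, then $r_i/3>B^{-1/4}$. By \eqref{slow}, at each point of $\Phi_i(\BB)$ there is $j\le3$ with $\|D^jV\|\ge B(r_i/3)^{4-j}$. This says that $V_i/b_i\in\mathcal K$. Take the maps $\Theta_k$ of Lemma \ref{cubic} for this function. Then
$$\|V_i\circ\Theta_k\|\le\alpha_kb_i,\qquad1\le\alpha_kb_i\le B/2,$$
so the induction hypothesis applies to $V_i\circ\Theta_k$, with $\alpha_kb_i$ in place of $B$. The points of $\BB\cap\{V_i\le0\}$ outside the ellipsoids $\Theta_k(\BB)$ are covered by Lemma \ref{quadratic}, applied to $V_i$ with $b_i$ in place of $B$.

Compose the resulting charts with $\Phi_i\circ\Theta_k$ and $\Phi_i$, respectively. Condition \eqref{G2} is unchanged. Condition \eqref{G1} is preserved with the same constant, because $B(r_i/3)^4\le b_i$ and $\|R_k\|^4\le\alpha_k$. The total cost of the charts that replace $(\Phi_i,b_i)$ is at most $K(\epsilon)+\eta K$ times its own. Altogether, the cost is at most
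$$C_1B^{n/2}\big(K(\epsilon)+\eta K\big)\le KB^{n/2}.$$
This proves Theorem \ref{cover}. \qed

\subsection{The sublevel set inside a good chart}
A set is star-shaped with respect to a ball if it contains the convex hull of that ball and any one of its points.

\begin{lem}\label{star}
Let $(\Phi,a)$ be a $K_n$-good chart. The set $\BB\cap\{V\circ\Phi\le0\}$ is covered by at most $C$ compact sets $S\subset\frac32\BB$, each star-shaped with respect to a ball of radius $c_0$, on which $V\circ\Phi\le C_0$. The constants $C,c_0,C_0$ depend only on $n$.
\end{lem}

\begin{proof}
If $a\le2K_n$, take $S=\BB$. Otherwise, $U=V\circ\Phi/a$ satisfies $\|U\|\le1$, and $\sigma(U,z)\ge\gamma=1/(2K_n)$ at each point $z$ of the set. We claim that there is a ball of a fixed radius $2c_0$, contained in $z+\frac12\BB$, such that $U\le0$ on the convex hull of $z$ and this ball.

This is clear if $-U(z)\ge\gamma$. If $|\nabla U(z)|\ge\gamma$, then $U(z+tv)\le-\gamma t/2+2t^2$ for $v$ within $1/2$ of $-\nabla U(z)/|\nabla U(z)|$ and small $t\ge0$. In the last case, $D^2U(z)(e,e)\le-\gamma$ for a unit vector $e$, whose sign we choose so that $\nabla U(z)\cdot e\le0$. The vectors $v$ with $|v-e|\le\gamma/8$ and $\nabla U(z)\cdot v\le0$ include a ball of radius $\gamma/16$. They satisfy $U(z+tv)\le-\gamma t^2/4+2t^3$. In both cases, letting $t$ range over $[0,\gamma/8]$ proves the claim.

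Fix a finite $c_0$-dense subset of $\frac32\BB$. For each $w$ in it, let $S$ be the union of those convex hulls of $w+c_0\BB$ and a point of $\BB$ which are contained in $\frac32\BB\cap\{U\le0\}$. The non-empty sets $S$ have the required properties.
\end{proof}

We call the sets $\Phi(S)$ the \emph{pieces} of the chart. On $X$, we apply Theorem \ref{cover} and Lemma \ref{star} in a fixed finite family of coordinate balls. This changes only the constants.

\section{Paths of ellipsoids and spectral gap lower-bounds}

By \eqref{moll}, the upper-bound on $P(Ag)$ in Theorem \ref{cont} follows from the next statement.

\begin{prop}\label{poinc}
Let $B\ge1$.
\begin{enumerate}
\item If $X$ is a closed manifold and $\|V\|_4\le B$, then $P(V)\le CB^{(n-1)/2}e^{m(V)}$.
\item If $X$ is the cube and $\|V\|_2\le B$, then $P(V)\le CB^{n-1}e^{m(V)}$.
\end{enumerate}
\end{prop}

For bounded $B$ this is the unweighted Poincar\'e inequality, so we assume that $B$ is large. The following remark will be used three times. If a path is covered by finitely many closed sets, then its endpoints are linked by a chain of \emph{distinct} sets of the cover, any two consecutive ones sharing a point of the path.

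\subsection{The price of a path}
Until Section \ref{sec-man}, $X=\TT^n$, $\|V\|_4\le B$ and $\delta=B^{-1/4}$. At distance $C\delta$ from a point, $V$ differs from its cubic Taylor polynomial by a bounded amount. Tile $X$ by closed cubes $Q$ of side $1/\lceil1/\delta\rceil$.

An \emph{admissible path} is a continuous family $(E_t)_{0\le t\le1}$ of ellipsoids of diameter at most $C\delta$, all contained in $\{V\le C\}$. Let $w(Q)$ be the largest value of $1/|E_t|$ among the ellipsoids centered in $Q$, and $0$ if there are none. The \emph{price} of the path is $\sum_Qw(Q)$. It is subadditive under concatenation, and it does not count repeated visits to a cube. Write $u_E$ for the Lebesgue mean of $u$ over $E$.

We need one fact from real algebraic geometry \cite[Chapter 4]{YC}. Consider a compact subset of the unit ball of $\RR^k$ defined by a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. It has at most $C(k,d)$ connected components, and any two points of one component are joined within it by a curve of length at most $C(k,d)$.

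\begin{lem}\label{price}
For every admissible path and every smooth $u$,
$$|u_{E_0}-u_{E_1}|^2\le C\delta^2\Big(\sum_Qw(Q)\Big)\int_{\{V\le C'\}}|\nabla u|^2.$$
\end{lem}

\begin{proof}
Identify an ellipsoid $x+T\BB$ with the pair $(x,T)$, where $T$ is symmetric and positive definite. For $w(Q)>0$, let $V_Q$ be the cubic Taylor polynomial of $V$ at the center of $Q$. Let $\mathcal S_Q$ be the compact set of ellipsoids $E=(x,T)$ such that
$$x\in Q,\qquad\|T\|\le C\delta,\qquad|E|\ge1/w(Q),\qquad V_Q\le C\mbox{ on }E.$$
The constants are chosen so that $\mathcal S_Q$ contains every $E_t$ centered in $Q$. All its members lie in $Q^*\cap\{V\le C'\}$, where $Q^*$ is the $C\delta$-neighborhood of $Q$.

After translation, dilation by $1/\delta$ and elimination of quantifiers, $\mathcal S_Q$ is a bounded set of the kind just described, with $k,d$ depending only on $n$. So it has at most $C$ components, and two members $E,E'$ of one component are joined by a curve $E'_t=(x_t,T_t)$ in $\mathcal S_Q$ of length at most $C\delta$. Differentiating the mean of $u(x_t+T_tz)$ over $z\in\BB$ gives
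$$|u_E-u_{E'}|\le\int\big(|\dot x_t|+\|\dot T_t\|\big)\,|\nabla u|_{E'_t}\,dt\le C\delta\Big(w(Q)\int_{Q^*\cap\{V\le C'\}}|\nabla u|^2\Big)^{1/2}.$$
The components of the sets $\mathcal S_Q$ cover the given path. Link $E_0$ to $E_1$ by a chain of distinct components, so that each $Q$ occurs at most $C$ times. The Cauchy--Schwarz inequality and the bounded overlap of the sets $Q^*$ finish the proof.
\end{proof}

\subsection{Choice of paths}
An ellipsoid $G$ centered at the origin is a \emph{frame at $x$} if $G\subset C\delta\BB$ and
$$|V(x+v)-V(x)-\nabla V(x)\cdot v|\le C\quad\mbox{ for all }v\in G.$$
If $\nabla V(x)\ne0$, the half-ellipsoid $x+\{v\in G:\nabla V(x)\cdot v\le0\}$ contains exactly one translate of $\frac12G$. Call it $E(x,G)$. If $\nabla V(x)=0$, put $E(x,G)=x+\frac12G$. For fixed $x$, this ellipsoid depends continuously on $G$, and $V\le V(x)+C$ on it. The ball $B^{-1/2}\BB$ is a frame at every point.

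The constants in the definitions of frames and admissible paths will be increased only a bounded number of times, so they depend only on $n$. The first lemma changes the frame at a point. It uses an elementary case of the convexity exploited by Kempf and Ness \cite{KN}.

\begin{lem}\label{turn}
Let $V(x)\le0$ and let $G_0,G_1$ be frames at $x$. Then $E(x,G_0)$ and $E(x,G_1)$ are joined by an admissible path of price at most $C(|G_0|^{-1}+|G_1|^{-1})$.
\end{lem}

\begin{proof}
Diagonalize the two quadratic forms simultaneously. This gives a basis $(v_j)$ and numbers $\mu_j>0$ such that
$$G_t=\Big\{\sum_jz_j\mu_j^tv_j:\ z\in\BB\Big\}$$
for $t=0,1$. Use this formula for all $t\in[0,1]$. Since $|\mu_j^tv_j|\le\max\{|v_j|,|\mu_jv_j|\}$, we have $G_t\subset C\delta\BB$. Moreover, $|G_t|=|G_0|^{1-t}|G_1|^t$.

Let $R$ be the sum of the quadratic and cubic Taylor terms of $V$ at $x$. The polynomial $z\mapsto R(\sum z_j\mu_j^tv_j)$ is bounded on $\BB$ for $t=0,1$, and so are its coefficients. Each coefficient is a constant times an exponential function of $t$, hence is bounded for $t\in[0,1]$. Thus every $G_t$ is a frame. The path $E(x,G_t)$ is admissible, and its centers meet at most $C$ cubes.
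\end{proof}

The second lemma crosses a piece.

\begin{lem}\label{cross}
Let $\Phi(S)$ be a piece of a good chart $(\Phi,a)$ with linear part $T$, and let $x,x'\in\Phi(S)\cap\{V\le0\}$. Then $G=\frac12a^{-1/2}T\BB$ is a frame at $x$ and $x'$, and $E(x,G)$ and $E(x',G)$ are joined by an admissible path of price at most $Ca^{n/2}/|\det T|$.
\end{lem}

\begin{proof}
By \eqref{G1}, $\|T\|\le C\delta a^{1/4}$. Let $z=\Phi^{-1}(x)$. On the ball $D=z+\frac12a^{-1/2}\BB$, the function $V\circ\Phi$ is within $1$ of its first order Taylor polynomial at $z$. So $G$ is a frame.

We describe the path in the coordinates of the chart, where all its ellipsoids are balls. Let $S$ be star-shaped with respect to $w+c_0\BB$. Let $D_t$ be the ball with center $z+t(w-z)$ and radius $c_0\min\{t,a^{-1/4}\}$. For $0<t\le1$, it lies in $S$. For $t_0=a^{-1/2}/10$, it also lies in $D$.

Since $V\circ\Phi$ is nearly affine on $D$, it is bounded above on the convex hull of $\Phi^{-1}(E(x,G))$ and $D_{t_0}$. Move linearly from the first of these balls to the second, then follow $D_t$ up to $t=1$. The image of this path is admissible, and its endpoint does not depend on $x$.

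Up to $t=a^{-1/4}$, the centers of the image ellipsoids stay within $C\delta$ of $x$, and their volumes are at least $ca^{-n/2}|\det T|$. After that, the centers follow a segment which meets at most $Ca^{1/4}$ cubes, and the volumes are at least $ca^{-n/4}|\det T|$. The price is therefore at most
$$C\big(a^{n/2}+a^{(n+1)/4}\big)/|\det T|\le Ca^{n/2}/|\det T|.$$
Return to $x'$ in the same way.
\end{proof}

\subsection{The torus}
Let $\rho=B^{-1/2}$, and let $\bar u(x)$ be the mean of $u$ over $E(x,\rho\BB)$. Suppose that $x$ and $x'$ are joined by a path in $\{V\le0\}$. Link them by a chain of distinct pieces. Cross each piece by Lemma \ref{cross}. Use Lemma \ref{turn} at $x$, at $x'$, and at the points where consecutive pieces meet.

Each chart has at most $C$ pieces, and the inverse volume of its frame is comparable to its cost. Also, $|\rho\BB|^{-1}\asymp B^{n/2}$. By Theorem \ref{cover}, the whole path has price at most $CB^{n/2}$. Lemma \ref{price} now gives
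\begin{equation}\label{resist}
|\bar u(x)-\bar u(x')|^2\le CB^{(n-1)/2}\int_{\{V\le C\}}|\nabla u|^2.
\end{equation}

Let $o$ be a global minimum of $V$. For any $x$, apply \eqref{resist} to $V-H_V(x,o)-1$. This function has norm at most $3B$, which affects only the constants. We obtain
$$|\bar u(x)-\bar u(o)|^2e^{-V(x)}\le CB^{(n-1)/2}e^{H_V(x,o)-V(x)}\EE_V(u)\le CB^{(n-1)/2}e^{m(V)}\EE_V(u).$$
On the other hand,
$$|u(x)-\bar u(x)|^2\le C\rho^{2-n}\int_{|v|\le\rho,\ \nabla V(x)\cdot v\le0}\int_0^1|\nabla u(x+tv)|^2\,dt\,dv,$$
and $V(x+tv)\le V(x)+1$ in this integral. Hence $\int|u-\bar u|^2e^{-V}\le C\rho^2\EE_V(u)$. The two estimates bound $\int|u-\bar u(o)|^2e^{-V}$ and prove Proposition \ref{poinc}(1) for tori of every dimension.

\subsection{Closed manifolds}\label{sec-man}
Embed $X$ smoothly in a torus $\TT^d$, $d>n$. All Riemannian metrics on $X$ are comparable, so we may use the induced one. Let $t$ denote the distance to $X$, and let $\Pi$ be the projection onto $X$ in a tubular neighborhood $\{t\le3t_0\}$. Fix a smooth non-decreasing function $\chi$ with $\chi(t)=t^2$ near $0$ and $\chi(t)=1$ for $t\ge t_0$. Define
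$$V^*=V\circ\Pi+\chi(t)(10B-V\circ\Pi),$$
and extend it by the constant $10B$. Then $\|V^*\|_4\le CB$, and $V^*-V\circ\Pi\asymp Bt^2$ for $t\le t_0$. Every point can be joined to $X$ by a path along which $V^*$ does not increase. Hence $m(V^*)\le m(V)\le2B$.

Let $\int_Xue^{-V}=0$. Let $u^*$ be $u\circ\Pi$ times a cut-off function equal to $1$ for $t\le t_0$ and to $0$ for $t\ge2t_0$. Integrating in the normal directions gives
\begin{align*}
\Var_{V^*}(u^*)&\ge cB^{-(d-n)/2}\Var_V(u),\\
\EE_{V^*}(u^*)&\le CB^{-(d-n)/2}\EE_V(u)+Ce^{-9B}\Var_V(u).
\end{align*}
These two inequalities alone would only transfer the exponent $(d-1)/2$. To obtain $(n-1)/2$, we use the fact that the measure $e^{-V^*}$ is concentrated near $X$, and integrate the pointwise estimate of the preceding subsection over a thin tube only.

Let $\mathcal T=\{t\le B^{-1/2}\}$, so that $|\mathcal T|\asymp B^{-(d-n)/2}$ and $|V^*-V\circ\Pi|\le C$ on $\mathcal T$. We apply \eqref{resist} in $\TT^d$, as above, at points $x\in\mathcal T$. This gives
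$$\int_{\mathcal T}|\bar u^*-\bar u^*(o)|^2e^{-V^*}\le C|\mathcal T|B^{(d-1)/2}e^{m(V)}\EE_{V^*}(u^*)\le CB^{(n-1)/2}e^{m(V)}\EE_{V^*}(u^*).$$
We also have $\int|u^*-\bar u^*|^2e^{-V^*}\le C\EE_{V^*}(u^*)$. For every constant $\xi$,
$$\int_{\mathcal T}|u^*-\xi|^2e^{-V^*}\ge cB^{-(d-n)/2}\Var_V(u).$$
Combining these with the bound on $\EE_{V^*}(u^*)$, we get
$$\Var_V(u)\le CB^{(n-1)/2}e^{m(V)}\EE_V(u)+CB^{(d-1)/2}e^{-7B}\Var_V(u).$$
For large $B$ the last term is absorbed. This proves Proposition \ref{poinc}(1).

\subsection{The cube}
Here a simpler argument gives the optimal exponent. Let $\|V\|_2\le B$ and $\nu=e^{-V}dx$. Tile $X$ by closed cubes $Q$ of side $\delta=1/\lceil B^{1/2}\rceil$, and let $Q^*$ be the part in $X$ of the concentric cube of side $3\delta$.

On $Q^*$, the function $V$ is affine up to a bounded error. A measure $e^{\theta t}dt$ on an interval of length at most $3\delta$ has Poincar\'e constant at most $C\delta^2$, uniformly in $\theta$. The same is true of products of such measures. Therefore, if $u_Q$ is the $\nu$-mean of $u$ on $Q^*$,
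\begin{equation}\label{local}
\int_{Q^*}|u-u_Q|^2d\nu\le C\delta^2\int_{Q^*}|\nabla u|^2d\nu.
\end{equation}

Let $j(Q)$ be the number of coordinates in which $Q$ touches $\partial X$, and suppose that $x\in Q\cap Q'$. We construct a box in $Q^*\cap Q'^*$ with a corner at $x$. In each of those $j(Q)$ coordinates, its side has length $\delta^2/2$ and points into $X$. In each other coordinate, its side has length $\delta$ and points in a direction in which the derivative of $V$ at $x$ is non-positive. On this box $V\le V(x)+C$, so
$$\nu(Q^*\cap Q'^*)\ge c\,\delta^{n+j(Q)}e^{-V(x)}.$$
With \eqref{local}, this gives
$$|u_Q-u_{Q'}|^2\le C\delta^{2-n-j(Q)}e^{V(x)}\int_{Q^*\cup Q'^*}|\nabla u|^2d\nu.$$
At most $C\delta^{j-n}$ cubes have $j(Q)=j$. Hence $\sum_Q\delta^{2-n-j(Q)}\le CB^{n-1}$.

Fix a cube $Q_o$ containing a global minimum $o$. Given $x\in Q$, link $Q$ to $Q_o$ by a chain of distinct cubes along a path from $x$ to $o$ on which $V\le H_V(x,o)+1$. By the Cauchy--Schwarz inequality,
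$$|u_Q-u_{Q_o}|^2e^{-V(x)}\le CB^{n-1}e^{m(V)}\EE_V(u).$$
Integrate in $x$ and use \eqref{local} once more. This proves Proposition \ref{poinc}(2).

\section{Test functions and spectral gap upper-bounds}

The same covering shows that two components of a sublevel set can be separated with little energy. In this section $X$ is a closed manifold or the cube. In the second case, $V$ is defined on all of $\RR^n$, as in Section \ref{smooth}.

\begin{prop}\label{cap}
There is a constant $K$ with the following property. Let $B\ge1$ and $\|V\|_4\le B$, and let $\Omega$ be a component of $\{x\in X:V(x)<K\}$. Then there is a Lipschitz function $u$ on $X$, equal to $1$ on $\{V\le0\}\cap\Omega$ and to $0$ on $\{V\le0\}\setminus\Omega$, such that
$$\int_X|\nabla u|^2\le CB^{1/2}.$$
\end{prop}

\begin{proof}
Take $K=C_0+2$, with $C_0$ from Lemma \ref{star}. Consider a piece $\Phi(S)$ of a good chart $(\Phi,a)$ with linear part $T$. We work in the convex set $X'=2\BB\cap\Phi^{-1}(X)$. Put
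$$t=\tfrac12a^{-1/2},\qquad Y=S\cap\Phi^{-1}(\Omega),\qquad u_S(\Phi(z))=\big(1-\dist(z,Y)/t\big)_+.$$
Extend $u_S$ by $0$ outside $\Phi(2\BB)$, and let $u_S=0$ if $Y$ is empty.

Suppose that $z\in X'$, $\dist(z,Y)<t$ and $V(\Phi(z))\le C_0$. Since $\|D^2(V\circ\Phi)\|\le a$, we have $V\circ\Phi\le C_0+1$ on a segment from $z$ to $Y$. Hence $\Phi(z)\in\Omega$. This has two consequences. First, $u_S$ vanishes on $\{V\le0\}\setminus\Omega$. Second, the set $\{z\in X':0<\dist(z,Y)<t\}$ lies in $(S+t\BB)\setminus S$.

As $S$ is star-shaped with respect to a ball of radius $c_0$, the set $S+t\BB$ lies in the dilate of $S$ by the factor $1+t/c_0$ about the center of that ball. Thus $|(S+t\BB)\setminus S|\le Ct$. Using $\|T^{-1}\|\le\|T\|^{n-1}/|\det T|$ and \eqref{G1}, we obtain
$$\int_X|\nabla u_S|^2\le Ca^{1/2}\|T^{-1}\|^2|\det T|\le\frac{Ca^{1/2}\|T\|^{2n-2}}{|\det T|}\le CB^{-(n-1)/2}\frac{a^{n/2}}{|\det T|}.$$
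Let $u$ be the maximum of the functions $u_S$ over all pieces. It takes the required values, and $|\nabla u|^2\le\sum|\nabla u_S|^2$ almost everywhere. Theorem \ref{cover} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower-bound on $P(Ag)$ in Theorem \ref{cont}]
Let $V$ be as in \eqref{moll}, and set
\begin{equation}\label{r}
r=cA^{-1/\min\{s,2\}}\ \mbox{ if $X$ is closed},\qquad r=cA^{-1}\ \mbox{ on the cube}.
\end{equation}
Then $A^{-q}\asymp r^nA^{-\kappa}$. On the ball of radius $r$ about a local minimum of $g$, the oscillations of $Ag$ and $V$ are bounded. For closed $X$ and $s>1$, this uses the fact that $\nabla g$ vanishes at the minimum.

The function $(1-2\dist(\cdot,o)/r)_+$, with $o$ a global minimum of $g$, shows that $P(V)\ge cr^2\ge cA^{-q}$. This settles the case where $m(V)$ is bounded, so assume that $m(V)$ exceeds a large constant.

Now let $o$ be a global minimum of $V$. Choose $x$ such that $H=H_V(x,o)$ satisfies $H-V(x)\ge m(V)-1$. The points $x$ and $o$ lie in different components $\Omega,\Omega'$ of $\{V<H\}$. Apply Proposition \ref{cap} to $V-H+K$ and $\Omega$. The gradient of the resulting function $u$ vanishes almost everywhere on $\{V\le H-K\}$. Hence
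$$\EE_V(u)\le CA^\kappa e^{-H}.$$

We have $V=H$ on the boundary of $\Omega$ in $X$. So the minimum of $g$ on $\overline\Omega$ is attained in $\Omega$, at a local minimum of $g$. On the ball of radius $r$ about that point, $V\le V(x)+C\le H-K$. This ball therefore lies in $\Omega$, and $u=1$ on it. In the same way, $\Omega'$ contains a ball of radius $r$ on which $u=0$ and $V\le V(o)+C\le V(x)+C$. It follows that $\Var_V(u)\ge cr^ne^{-V(x)}$, and
$$P(V)\ge cr^nA^{-\kappa}e^{m(V)}.\qedhere$$
\end{proof}

\section{Three families of examples}

We complete the proof of Theorem \ref{main} by showing that its exponents are optimal. By Lemma \ref{grid}, it suffices to estimate $P(V)$ for suitable functions with $\|V\|_s\le CA$. The constant $C$ is removed by rescaling $A$. Here $X$ is the torus or the cube, and $A$ is large.

\subsection{Two plateaus joined by a ridge}
Let $\theta\ge0$ be a smooth $1$-periodic function whose zero set in $[0,1]$ consists of two disjoint intervals of positive length inside $(0,1)$. Set
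$$g(x)=\theta(x_1)\sum_{j=2}^n\sin^2(\pi x_j)\ \mbox{ on the torus},\qquad g(x)=\theta(x_1)\sum_{j=2}^nx_j\ \mbox{ on the cube}.$$
Every point can be moved to the line $x_2=\dots=x_n=0$ without increasing $g$, and $g$ vanishes on that line. So $m(g)=0$.

Let $u$ be a smooth periodic function of $x_1$, equal to $1$ near the first interval and to $-1$ near the second. Then $\Var_{Ag}(u)\ge c$. Since $\theta\ge c$ on the support of $u'$, the energy $\EE_{Ag}(u)$ is at most $CA^{-(n-1)/2}$ on the torus and $CA^{-(n-1)}$ on the cube. Hence $P(Ag)\ge cA^p$ for $s\ge4$ on the torus, and for $s\ge2$ on the cube.

This example explains the difference between the two spaces. A smooth ridge of $f$ has width at least of order $A^{-1/2}$ in the interior, but it can be as narrow as $A^{-1}$ along an edge of the cube.

\subsection{A winding ridge}
Let $\delta=(A^{-1}\log A)^{1/s}$. Take a Hamiltonian cycle of a cubic grid of mesh $20\delta$ and side length of order $1$ in $(1/4,3/4)^n$, with an even number of points on each side. Round its corners at scale $\delta$. This yields a smooth closed curve $\Gamma$ of length $\ell\asymp\delta^{1-n}$, with a tubular neighborhood of radius $2\delta$.

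Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set
$$V=2n\log(1/\delta)\,\chi\big(\dist(\cdot,\Gamma)/\delta\big).$$
Then $\|V\|_s\le CA$ and $m(V)=0$. Let $u=\sin(2\pi t/\ell)$, where $t$ is the arclength parameter of the nearest point of $\Gamma$, and cut $u$ off between distances $\delta$ and $2\delta$ from $\Gamma$. The tube where $V=0$ has volume of order $1$. Therefore
$$\Var_V(u)\ge c,\qquad\EE_V(u)\le C\ell^{-2}+C\delta^{2n}\delta^{-2}\le C\delta^{2n-2}.$$
So $P(V)\ge c(A/\log A)^{2(n-1)/s}$. This proves that $p$ is optimal in the remaining cases.

\subsection{Two peaks separated by a thin valley}
Define $L$, $\delta$ and a smooth closed hypersurface $\Sigma\subset(1/4,3/4)^n$ as follows.
\begin{itemize}
\item If $s\ge4$, let $L=A$, let $\delta$ be a small constant, and let $\Sigma$ be a fixed sphere.
\item If $s<4$, let $L=C_2\log A$ with $C_2$ large, and $\delta=(L/A)^{1/s}$. For $n=2$, let $\Sigma$ bound a comb made of a fixed rectangle and of order $1/\delta$ teeth. The teeth have a fixed length, their width and spacing are $20\delta$, and all corners are rounded at scale $\delta$. For $n\ge3$, rotate such a comb about an axis at a fixed distance from it.
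\end{itemize}
In both cases, $\Sigma$ has area of order $1/\delta$ and a tubular neighborhood of radius $2\delta$.

Let $X_0$ and $X_1$ be the sets of points at distance at least $\delta$ from $\Sigma$, inside and outside it respectively. They are connected and uniformly regular at scale $\delta$. By chaining, each satisfies the unweighted Poincar\'e inequality with a constant $\delta^{-C}$, where $C$ does not depend on $C_2$.

Let $w_0$ and $w_1$ be fixed functions, supported in balls about a point of $X_0$ and about the origin respectively, away from the tubular neighborhood. Each is non-increasing along rays, from $1$ at the center to $0$. We take $w_0$ smooth. Near the origin, we take $w_1=1-|x|^{\min\{s,2\}}$ on the torus and $w_1=1-\sum x_j$ on the cube, with $w_1$ smooth elsewhere. Finally, let $\omega$ be smooth and non-increasing, with $\omega(t)=1-t^2$ near $0$ and $\omega(t)=0$ for $t\ge1$. Set
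$$V=L\,\omega\big(\dist(\cdot,\Sigma)/\delta\big)-Aw_0-Aw_1.$$
Then $\|V\|_s\le CA$ and $m(V)=A+L$. If $s\ge4$, then $V/A$ is a fixed smooth function. With $r$ as in \eqref{r}, we have $\int_{X_1}e^{-V}\le Cr^ne^A$.

Given $u$, let $u_i$ be its Lebesgue mean on $X_i$. Since $1\le e^{-V}\le e^A$ there,
$$\int_{X_i}|u-u_i|^2\le\delta^{-C}\EE_V(u),\qquad\int_{X_i}|u-u_i|^2e^{-V}\le\delta^{-C}e^A\EE_V(u).$$
Let $I$ be a segment of length $4\delta$, normal to $\Sigma$ and centered on it. Then $\int_Ie^V\le C\delta L^{-1/2}e^L$, so the squared oscillation of $u$ on $I$ is at most
$$C\delta L^{-1/2}e^L\int_I|\nabla u|^2e^{-V}.$$
Average over these segments, and compare $u$ with $u_0$ and $u_1$ on their parts in $X_0$ and $X_1$. This gives
\begin{gather*}
|u_0-u_1|^2\le C\big(\delta^2L^{-1/2}e^L+\delta^{-C}\big)\EE_V(u),\\
\int_{X\setminus(X_0\cup X_1)}|u-u_0|^2e^{-V}\le C\delta^{-C}e^L\EE_V(u).
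\end{gather*}
Adding the three contributions to $\int_X|u-u_0|^2e^{-V}$, we obtain
$$P(V)\le Cr^n\delta^2L^{-1/2}e^{A+L}+C\delta^{-C}(e^A+e^L).$$
The first term dominates, provided that $C_2$ is large when $s<4$. So $P(V)\le CA^{-q}e^{m(V)}$ if $s\ge4$, and the same holds up to a power of $\log A$ if $s<4$. This proves that $q$ is optimal and completes the proof of Theorem \ref{main}.

\section{Concluding remarks}

\subsection{Mixing times}
Let $T_{\mathrm{TV}}$ and $T_\infty$ be the total variation and uniform mixing times of the continuous time chain, as defined in \cite[Section 5]{SU}. Both lie between $1/\lambda$ and $(1+\log(1/\min\pi))/\lambda$. Here $\log(1/\min\pi)\le2A+n\log N$. Theorem \ref{main} therefore gives
$$cN^2A^{-q}e^{Am(g)}\le T_{\mathrm{TV}}\le T_\infty\le CN^2(A+\log N)A^pe^{Am(g)}.$$
We have not determined whether the factor $A+\log N$ can be dropped for $T_{\mathrm{TV}}$.

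\subsection{Why four derivatives}
The threshold can be seen from a scaling heuristic. A ridge which fills the torus with spacing $\delta$ has length $\delta^{1-n}$. If $\|g\|_s\le1$ with $s\ge2$, the transverse curvature of $g$ along it can be of order $\delta^{s-2}$, which gives the ridge a width $(A\delta^{s-2})^{-1/2}$. Its length divided by its cross-section is then
$$(A\delta^{s-4})^{(n-1)/2}.$$
For $s<4$, this grows as the ridge winds more tightly. For $s>4$, a straight ridge is the worst. At $s=4$ all scales contribute equally, and Theorem \ref{cover} shows that their contributions add up with no logarithmic loss.

\begin{thebibliography}{99}

\bibitem{AJV} B. Avelin, V. Julin and L. Viitasaari, Geometric characterization of the Eyring--Kramers formula, arXiv:2206.13206.

\bibitem{BG} N. Berglund and B. Gentz, The Eyring--Kramers law for potentials with nonquadratic saddles, \emph{Markov Process. Related Fields} 16 (2010), 549--598.

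\bibitem{BGK} A. Bovier, V. Gayrard and M. Klein, Metastability in reversible diffusion processes II: precise asymptotics for small eigenvalues, \emph{J. Eur. Math. Soc.} 7 (2005), 69--99.

\bibitem{Del} L. Delande, Sharp spectral gap for some degenerate Witten Laplacians, arXiv:2410.21899.

\bibitem{What} P. Diaconis and L. Saloff-Coste, What do we know about the Metropolis algorithm?, \emph{J. Comput. System Sci.} 57 (1998), 20--36.

\bibitem{DS} P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, \emph{Ann. Appl. Probab.} 1 (1991), 36--61.

\bibitem{FP} C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, \emph{Proc. Nat. Acad. Sci. U.S.A.} 75 (1978), 4673--4674.

\bibitem{HKN} B. Helffer, M. Klein and F. Nier, Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach, \emph{Mat. Contemp.} 26 (2004), 41--85.

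\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, \emph{J. Funct. Anal.} 83 (1989), 333--347.

\bibitem{HS} R. Holley and D. Stroock, Simulated annealing via Sobolev inequalities, \emph{Comm. Math. Phys.} 115 (1988), 553--569.

\bibitem{KN} G. Kempf and L. Ness, The length of vectors in representation spaces, in \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979, 233--243.

\bibitem{LNV} D. Le Peutrec, F. Nier and C. Viterbo, Bar codes of persistent cohomology and Arrhenius law for $p$-forms, arXiv:2002.06949.

\bibitem{MS} G. Menz and A. Schlichting, Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape, \emph{Ann. Probab.} 42 (2014), 1809--1884.

\bibitem{SU} L. Saloff-Coste and S. Uluatam, Multidimensional examples of the Metropolis algorithm, arXiv:2201.13255.

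\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
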